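# The Price of Convexity in Multivariate Regression and the Optimality of the Square-Root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the errors in a multivariate response regression are dependent, one would like a single convex criterion that performs as well as generalized least squares without knowing the error covariance. We determine how close such a criterion can come. Consider sparse, high-dimensional regression with a normal design and an error covariance whose condition number is at most $\kappa$. We prove that every estimator minimizing a convex function of the residual matrix plus an entrywise convex penalty has worst-case Kullback–Leibler error asymptotically at least $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ times the minimax error. The loss need not be smooth, symmetric, or additive over subjects. The multivariate square-root lasso attains this constant. When the eigenvectors of the covariance are delocalized and each predictor affects one response, it is also optimal for each spectrum separately. Methods that estimate the covariance explicitly attain the constant one, and the gap can grow polynomially with the sample size.

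**Keywords:** multivariate response linear regression, convex M-estimation, pivotal estimation, generalized least squares, minimax lower bounds

## 1. Introduction

Suppose that $q$ responses and $p$ predictors are measured on $n$ subjects, and that
$$Y=X\beta_*+E. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$, the matrix $\beta_*\in\mathbb R^{p\times q}$ has at most $s$ nonzero entries, and the rows of $E$ are independent ${\rm N}_q(0,\Sigma_*)$ vectors. Both $\beta_*$ and $\Omega_*=\Sigma_*^{-1}$ are unknown.

When $\beta_*$ is sparse, weighting the residuals by $\Omega_*$ can greatly improve on penalized least squares. Many methods therefore estimate $\Omega_*$ along with $\beta_*$, through a nonconvex likelihood (Rothman et al., 2010) or by alternating between the two (Jain and Tewari, 2015; Chen and Banerjee, 2017).

Molstad (2022) argued that it would be best to account for the dependence through one convex criterion, with no explicit estimate of $\Omega_*$. His candidate was the multivariate square-root lasso of van de Geer and Stucky (2016),
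$$\hat\beta_{\rm L}\in\arg\min_\beta\Big\{n^{-1/2}\|Y-X\beta\|_*+\lambda\|\beta\|_1\Big\}. \tag{2}$$
He proved that $\lambda$ can be chosen without knowing $\Sigma_*$. In his simulations, (2) comes close to the estimator that knows $\Omega_*$, and it improves as the errors become more correlated.

The existing theory does not explain this. Molstad's bounds grow with the largest eigenvalue of $\Sigma_*$, as do those for least squares, and the bounds of Massias et al. (2020) assume independent errors. Two questions remain. How much of the gain from knowing $\Omega_*$ does (2) capture? Could another convex criterion capture all of it?

We study the class of estimators
$$\hat\beta\in\arg\min_\beta\Big\{L(Y-X\beta)+\sum_{j,k}\rho(\beta_{j,k})\Big\}. \tag{3}$$
The loss $L:\mathbb R^{n\times q}\to\mathbb R$ is any convex function. The penalty $\rho:\mathbb R\to[0,\infty)$ is any even convex function that vanishes exactly at zero. We call $(L,\rho)$ a *convex criterion*. It may depend on $(n,p,q,s)$ and on the parameter space, but not on the data. The class contains (2), least squares, Huber and rank-based losses, the calibrated loss of Liu et al. (2015), and every loss obtained by minimizing a jointly convex function over a concomitant covariance parameter.

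In this article, we answer both questions with sharp constants. Define
$$K(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
Over covariances with condition number at most $\kappa$, the error of (2) is asymptotically at most $K(\kappa)$ times the minimax error (Theorem 3). Our main result is that no convex criterion does better (Theorem 5). Explicit covariance estimation removes the factor (Proposition 6), so it is the price of using a single convex criterion. The classical worst-case inefficiency of least squares is $K(\kappa^2)$. Thus a convex loss can replace the condition number by its square root, and it can do no more.

We use the following notation. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and spectral (or Euclidean) norms. Let $\langle A,B\rangle={\rm tr}(A^\top B)$, and let $e_k$ be the $k$th coordinate vector. For an array $b$, $\rho(b)$ is the sum of $\rho$ over its entries. Finally,
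$$W=\Omega_*^{1/2},\qquad \ell(\hat\beta)=\|(\hat\beta-\beta_*)W\|_F^2,\qquad r_n=\frac{2s\log p}{n}.$$
The error $\ell$ is twice the Kullback–Leibler divergence incurred on a new subject with standard normal predictors.

## 2. Convex Estimation Criteria

### 2.1 Implicit Covariance Weighting

For $\alpha\in(0,\infty)^m$, which lists the eigenvalues of $\Sigma_*^{1/2}$, define
$$w=\frac1m\sum_{i=1}^m\alpha_i^{-1},\qquad \omega=\frac1m\sum_{i=1}^m\alpha_i^{-2},\qquad J(\alpha)=\frac{\omega}{w^2}.$$
Call $P_1,\dots,P_m$ a *resolution* if they are mutually orthogonal projections with sum $I_q$. For a permutation $\pi$, let $A_\pi=\sum_i\alpha_{\pi(i)}P_i$. Our lower bounds rest on the following rearrangement inequality.

**Lemma 1.** *If $T\in\mathbb R^{q\times q}$ satisfies $\langle T,A_{\pi'}-A_\pi\rangle\le0$ for every permutation $\pi'$, then ${\rm tr}(A_\pi^{-1}T)\le w\,{\rm tr}(T)$.*

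The hypothesis holds when $T$ is a subgradient of a convex function at the $A_\pi$ where that function is largest. At that covariance, the score must weight noisy directions at least as heavily as quiet ones, after whitening. Generalized least squares does the opposite. The nuclear norm weights all whitened directions equally, which is the boundary case.

The effect is visible with one unknown coefficient and no penalty.

**Proposition 2.** *Fix $q$, $\alpha$ and a resolution. Let $Y=\theta xe_k^\top+E$, where $k$ is known, $x\sim{\rm N}_n(0,I_n)$ is independent of $E$, and $\Sigma_*=A_\pi^2$. Let $L_n$ be convex losses. Suppose that for each $(\pi,k)$, the function $t\mapsto L_n(Y-txe_k^\top)$ almost surely has a unique minimizer $\hat\theta$, and that $\sqrt n(\hat\theta-\theta)\to{\rm N}(0,v_{\pi,k})$ in distribution. Then*
$$\max_{\pi,k}v_{\pi,k}\ge w^{-2}.$$
*For the nuclear norm, $v_{\pi,k}=W_{k,k}^{-2}$.*

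Least squares, the nuclear norm and generalized least squares thus have asymptotic variances
$$[\Sigma_*]_{k,k}\ \ge\ W_{k,k}^{-2}\ \ge\ [\Omega_*]_{k,k}^{-1}.$$
If each $P_i$ has constant diagonal $1/m$, the last two equal $w^{-2}$ and $\omega^{-1}$. The nuclear norm then attains the bound, and its inefficiency is $J(\alpha)$. Section 3 proves the corresponding statement for penalized estimation with $p\gg n$, without any assumption on the limiting behavior of the estimator.

### 2.2 Relationship to Existing Work

The worst-case inefficiency of least squares follows from the Kantorovich inequality; see Bloomfield and Watson (1975) and Knott (1975). The difference between transforming by $\Omega_*^{1/2}$ and by $\Omega_*$ is familiar from sparse signal detection with known covariance (Hall and Jin, 2010).

Optimal convex losses have been derived by Huber (1964), Bean et al. (2013) and Feng et al. (2024). Those losses are sums over subjects of a function of a scalar residual, and the issue is the shape of the error density. Here the errors are normal, and the loss may couple all subjects, which is how it learns $\Sigma_*$.

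Zhang et al. (2017), Bellec (2018) and Celentano and Montanari (2022) prove lower bounds over classes of penalties with the loss fixed at squared error. Our bound ranges over losses as well. Like Bellec's, it combines a minimal penalty level with the bias that this level causes. Convex reparameterizations of the joint likelihood (e.g., Zhao and Feng, 2026) estimate the covariance explicitly and are not of the form (3).

## 3. Statistical Properties

### 3.1 Overview

We evaluate estimators conditionally on $X$. We use the following assumption and condition.

- **A1.** The entries of $X$ are independent ${\rm N}(0,1)$ variables.
- **C1.** For all $u\in\mathbb R^p$, $\big|\,n^{-1/2}\|Xu\|-\|u\|\,\big|\le c_0(\log p/n)^{1/2}\|u\|_1$.

For a suitable absolute constant $c_0$, **A1** implies **C1** with probability at least $1-1/p$ (Section A.1). We consider two parameter spaces.

- **M1.** (Bounded condition number) $\Theta(\kappa)$ contains the pairs with $\|\beta_*\|_0\le s$ and $\kappa^{-1}I_q\preceq\Sigma_*\preceq I_q$.
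- **M2.** (Given spectrum, delocalized eigenvectors) $\Theta(\alpha,\gamma)$ contains the pairs for which $\|\beta_*\|_0\le s$, each row of $\beta_*$ has at most one nonzero entry, and some resolution satisfies
$$(1-\gamma)\sum_i\alpha_i^2P_i\preceq\Sigma_*\preceq(1+\gamma)\sum_i\alpha_i^2P_i,\qquad \max_i\|mP_i-I_q\|_\infty\le\gamma.$$

Under **M2**, $J(\alpha)$ equals $q\,{\rm tr}(\Omega_*)/\{{\rm tr}(\Omega_*^{1/2})\}^2$ up to a factor $1+O(\gamma)$. All proofs are in Appendix A.

### 3.2 The Error of the Multivariate Square-Root Lasso

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$ and $\lambda=(1+\varepsilon)\{2\log(pq)/n\}^{1/2}$. Suppose that **C1** holds, $\|\beta_*\|_0\le s$, and $\Sigma_*$ has condition number at most $\kappa$.*

*(i) There is $C=C(\varepsilon)$ such that if $p\ge C$ and $n\ge C\{q+\kappa s\log(pq)\}$, then with probability at least $1-\varepsilon$,*
$$\ell(\hat\beta_{\rm L})\le(1+\varepsilon)K(\kappa)\lambda^2s.$$

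*(ii) Let $\beta^\circ$ minimize $\tfrac12\|(\beta-\beta_*)W^{1/2}\|_F^2+\lambda\|\beta\|_1$. There is $C=C(\varepsilon,\kappa)$ such that if $p\ge(2sq)^C$ and $n\ge C(q+s\log p)$, then with probability at least $1-\varepsilon$,*
$$\|(\hat\beta_{\rm L}-\beta^\circ)W\|_F\le\varepsilon\lambda\sqrt s.$$

Part (ii) determines the error to first order. Suppose that each row of $\beta_*$ has at most one nonzero entry and that $|W_{k,l}|\le W_{k,k}$ for all $k,l$. The first order conditions then show that $\beta^\circ$ soft thresholds column $k$ of $\beta_*$ at $\lambda/W_{k,k}$. With $\mathcal S$ the support of $\beta_*$,
$$\|\beta^\circ-\beta_*\|_F^2\le\lambda^2\sum_{(j,k)\in\mathcal S}\frac1{W_{k,k}^2},\qquad \ell(\beta^\circ)\le\lambda^2\sum_{(j,k)\in\mathcal S}\frac{[\Omega_*]_{k,k}}{W_{k,k}^2}. \tag{4}$$
Equality holds when the nonzero entries exceed their thresholds.

**Remark 4.** Model 1 of Molstad (2022) has variances $3$ and common correlation $\xi$. In that case
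$$W_{k,k}^{-2}\le3(1-\xi)\Big(\frac q{q-1}\Big)^2,\qquad \frac{[\Omega_*]_{k,k}}{W_{k,k}^2}\le\frac q{q-1}.$$
So the squared Frobenius norm error in (4) scales with $1-\xi$, and almost nothing is lost relative to knowing $\Omega_*$. Both features appear in his simulations. His bound scales instead with $1-\xi+q\xi$.

### 3.3 A Lower Bound for Every Convex Criterion

We now state our main result.

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon)$ with the following property. Let $\alpha\in[\kappa^{-1/2},1]^m$, and suppose that **A1** holds, $n\geq 2$, and*
$$q\ge Cm\log(2q),\qquad n\ge C(\kappa^3q^2\log n+\sqrt\kappa\,s\log p),\qquad p\ge n^C.$$
*Fix any convex criterion. With probability at least $1-C/n$ over $X$, there is $(\beta_*,\Sigma_*)\in\Theta(\alpha,\varepsilon)$ such that, with conditional probability at least $1-\varepsilon$, every solution of (3) satisfies*
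$$\ell(\hat\beta)\ge(1-\varepsilon)J(\alpha)\,r_n\qquad\text{and}\qquad\|\hat\beta-\beta_*\|_F^2\ge(1-\varepsilon)\,w^{-2}r_n.$$

Both bounds match (4). The criterion in Theorem 5 may be designed and tuned with knowledge of $\alpha$ and $s$, whereas (2) uses neither.

The main difficulty is that an arbitrary convex loss need not have a useful Hessian, and the solution need not be sparse. The proof replaces the loss by a Lipschitz function and finds a covariance at which the mean of that function is smooth. There, the criterion behaves like weighted least squares with some weight $H\succeq0$. Lemma 1 bounds ${\rm tr}(H)$, so some response receives little weight, and a signal placed on that response is missed.

### 3.4 The Price of Convexity

The factors $K(\kappa)$ and $J(\alpha)$ are not caused by ignorance of $\Sigma_*$.

**Proposition 6.** *Let $\varepsilon\in(0,1/2)$ and suppose that **A1** holds. There is $C=C(\varepsilon)$ such that if $p\ge n^C$ and $n\ge C(q+\kappa s\log p)$, the following hold with probability at least $1-C/p$ over $X$.*

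*(i) There is an estimator satisfying $\ell\le(1+\varepsilon)r_n$ with probability at least $1-\varepsilon$, whenever $\|\beta_*\|_0\le s$ and $\Sigma_*$ has condition number at most $\kappa$.*

*(ii) If $C$ is large and $\gamma$ is small in terms of $(\varepsilon,\alpha)$, the same bound is attained on $\Theta(\alpha,\gamma)$ by solving two convex problems in succession.*

The estimator in (i) uses an exhaustive search. Part (ii) shows that the obstruction in Theorem 5 is not computational.

Let $\mathcal R(\hat\beta,\Theta)$ be the supremum over $\Theta$ of the conditional median of $\ell(\hat\beta)/r_n$ given $X$. We set $\ell=\infty$ when (3) has no solution. We use the following asymptotic regime.

- **A2.** As $n\to\infty$, we have $\sqrt\kappa\log (2q)=o(q)$, $\ \kappa^3q^2\log n+\kappa s\log p=o(n)$, and $\log n=o(\log p)$.

**Corollary 7.** *Suppose that **A1** and **A2** hold and fix $\varepsilon>0$. Consider either of the following settings.*

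*(a) $\Theta=\Theta(\kappa)$ and $\Lambda=K(\kappa)$, with $\liminf\kappa>1$.*

*(b) $\Theta=\Theta(\alpha,\gamma)$ and $\Lambda=J(\alpha)$, with $\alpha\in[\kappa^{-1/2},1]^m$ fixed and $\gamma>0$ a sufficiently small constant.*

*Then each of the following holds with probability tending to one.*

*(i) For any given sequence of convex criteria, $\mathcal R(\hat\beta,\Theta)\ge(1-\varepsilon)\Lambda$.*

*(ii) For $\lambda=c\{2\log(pq)/n\}^{1/2}$ with a suitable $c=c(\varepsilon)>1$, $\mathcal R(\hat\beta_{\rm L},\Theta)\le(1+\varepsilon)\Lambda$.*

*(iii) Any given sequence of estimators has $\mathcal R\ge1-\varepsilon$, and some sequence has $\mathcal R\le1+\varepsilon$.*

For example, **A2** allows $\kappa=n^{1/5}$, $q=n^{1/8}$, $s=n^{1/2}$ and $\log p=\log^2n$. Every convex criterion then misses the minimax rate by a factor of order $n^{1/10}$.

Setting (b) shows when convexity is cheap. If a fraction $f$ of the eigenvalues of $\Sigma_*$ are large and the rest are equal, as in a factor model, then $J(\alpha)\le1/(1-f)$. The worst case is instead a small fraction, $1/(1+\sqrt\kappa)$, of unusually quiet directions.

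## 4. Discussion

Within the class (3), no criterion matches generalized least squares for every covariance, and the nuclear norm of residuals comes closest. Our results support using (2) when the dependence comes from a few common factors. They support a second, explicitly weighted step when a few linear combinations of the errors are nearly constant.

Theorem 5 has limits. It uses a normal design, requires $p$ to exceed a large power of $n$, and requires $n\gg q^2$. It covers entrywise penalties with tuning fixed in advance, so it does not address cross-validation or penalties that couple the responses. Proposition 2 shows that the same constant arises with no penalty and one predictor, but a high-dimensional theorem without these restrictions remains open. So does the optimal convex loss when $q/n$ tends to a positive constant.

## Appendix A. Proofs

### A.1 Notation and Preliminaries

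In each proof, $\delta>0$ is chosen small in terms of $\varepsilon$, and then $C$ is chosen large in terms of $\delta$. Constants in $O(\cdot)$ are absolute.

We use the following standard facts (Vershynin, 2018, Chapters 5, 7 and 9). Let $\Gamma$ be a $d\times k$ standard normal matrix and $g$ a standard normal vector.

- **F1.** A $1$-Lipschitz function of $\Gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **F2.** If $d\ge k$, the singular values of $\Gamma$ are within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.
- **F3.** For bounded $\mathcal T\subset\mathbb R^k$, with probability at least $1-2e^{-t^2}$,
$$\sup_{u\in\mathcal T}\big|\|\Gamma u\|-\sqrt d\|u\|\big|=O\Big({\rm E}\sup_{u\in\mathcal T}|g^\top u|+t\sup_{u\in\mathcal T}\|u\|\Big).$$
- **F4.** Let $P$ be a uniformly random projection of rank $r$ in $\mathbb R^q$ and $u$ a unit vector. For $t\in(0,1)$, $|(q/r)\|Pu\|^2-1|\le t$ with probability at least $1-2e^{-ct^2r}$, where $c>0$ is absolute.

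Applying **F3** to the unit $L_1$ ball gives **C1**.

If $I_q\preceq W\preceq\sqrt\kappa I_q$, then $(W-I_q)(\sqrt\kappa I_q-W)\succeq0$. Hence
$$\|\Delta W\|_F^2+\sqrt\kappa\|\Delta\|_F^2\le(1+\sqrt\kappa)\|\Delta\|_W^2,\qquad\text{where }\|\Delta\|_W=\|\Delta W^{1/2}\|_F.$$
This gives the Kantorovich inequality
$$\|\Delta W\|_F\|\Delta\|_F\le K(\kappa)^{1/2}\|\Delta\|_W^2. \tag{5}$$
In particular, $J(\alpha)\le K(\kappa)\le\sqrt\kappa$ for $\alpha\in[\kappa^{-1/2},1]^m$.

**Lemma 8.** *Let $R$ have full column rank, and let $\Pi$ project onto its column space. The nuclear norm is smooth at $R$, and its second derivative in direction $D$ lies between ${\rm tr}\{D^\top(I-\Pi)D(R^\top R)^{-1/2}\}$ and ${\rm tr}\{D^\top D(R^\top R)^{-1/2}\}$.*

Lemma 8 and the other lemmas are proved in Section A.6.

### A.2 Proof of Proposition 2

Let $Z(R)$, with columns $z_k(R)$, be the subgradient of $L_n$ at $R$ of least norm. Given an $n\times q$ standard normal matrix $G$, choose $\pi$ to maximize $L_n(GA_\pi)$. Lemma 1 applies to $T=G^\top Z(GA_\pi)$. So for some $k$,
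$$z_k^\top GA_\pi^{-1}e_k\le w\,z_k^\top Ge_k\le w\|z_k\|\|Ge_k\|.$$

Fix $\delta>0$. Along a subsequence, there is therefore a fixed pair $(\pi,k)$ for which
$$\mathcal A=\{R: z_k(R)^\top R\,\Omega_*e_k\le(1+\delta)w\sqrt n\|z_k(R)\|\}$$
satisfies $P(E\in\mathcal A)\ge1/(q\,m!)-o(1)$ when $\Sigma_*=A_\pi^2$.

Fix $t>0$ and let $R=E-txe_k^\top/\sqrt n$. The Kullback–Leibler divergence between the laws of $R$ and $E$ tends to zero, so the same bound holds for $P(R\in\mathcal A)$. With $c_n=(1+t^2[\Omega_*]_{k,k}/n)^{-1}$, normal conditioning gives
$$x=-c_nt\,n^{-1/2}R\,\Omega_*e_k+\sqrt{c_n}\,g,$$
where $g$ is standard normal and independent of $R$.

If $x^\top z_k(R)\ge0$, convexity gives $\sqrt n(\hat\theta-\theta)\ge t$. Given $R\in\mathcal A$, this has probability at least $\bar\Phi\{(1+\delta)wt\}$, where $\bar\Phi$ is the normal tail function. Hence, for all $t>0$,
$$\bar\Phi(t\,v_{\pi,k}^{-1/2})\ge\bar\Phi\{(1+\delta)wt\}/(q\,m!).$$
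Letting $t\to\infty$ and then $\delta\to0$ proves the lower bound.

For the nuclear norm, consider $u\mapsto\sqrt n\|E-uxe_k^\top/\sqrt n\|_*$. Its derivative at zero is $-x^\top E(E^\top E)^{-1/2}e_k$, which is exactly ${\rm N}(0,1)$. By Lemma 8 and the law of large numbers, its second derivative tends to $W_{k,k}$ in probability, uniformly on compact sets. Its minimizer is therefore asymptotically ${\rm N}(0,W_{k,k}^{-2})$. ∎

### A.3 Proof of Theorem 3

By scale equivariance, assume $I_q\preceq W\preceq\sqrt\kappa I_q$. Let
$$G=EW,\qquad \varphi(\Delta)=n^{-1/2}\|E-X\Delta\|_*,\qquad \Xi=-\nabla\varphi(0)=n^{-1/2}X^\top E(E^\top E)^{-1/2}.$$
By **C1**, the columns of $X$ have norm at most $(1+\delta)\sqrt n$. With probability at least $1-\varepsilon/2$, the following all hold:

- **E1.** The singular values of $G/\sqrt n$ lie in $[1-\delta,1+\delta]$.
- **E2.** $\|G^\top Xu\|\le\sqrt q\|Xu\|+O(\sqrt{n\log p})\|u\|_1$ for all $u$.
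- **E3.** $\|\Xi\|_\infty\le(1-\varepsilon/4)\lambda$ and $\|\Xi_{\mathcal S}\|_F\le\delta\lambda\sqrt s$.

Events **E1** and **E2** follow from **F2** and **F3**. For **E3** we use the pivotality observed by Molstad (2022): each column of $E(E^\top E)^{-1/2}$ is uniform on the unit sphere. Thus
$$P(|\Xi_{j,k}|>t)\le2\exp\{-nt^2/(2(1+\delta)^2)\},\qquad {\rm E}\,\Xi_{j,k}^2\le(1+\delta)^2/n. \tag{6}$$
A union bound and Markov's inequality give **E3**.

Define $\mathcal C=\{\Delta:\|\Delta\|_1\le9\sqrt s\|\Delta\|_F/\varepsilon\}$ and $N(\Delta)=\|\Delta\|_W+\|\Delta\|_1/\sqrt s$. Let $\langle\cdot,\cdot\rangle_W$ be the inner product of $\|\cdot\|_W$.

**Lemma 9.** *On **E1** and **E2**, let $\Delta_0\in\mathcal C$ satisfy $\|\Delta_0W\|_F\le\delta$, and let $R=E-X\Delta_0$. Then $(1-3\delta)^2\Sigma_*\preceq R^\top R/n\preceq(1+3\delta)^2\Sigma_*$, and for all $\Delta,\Delta'$,*
$$\big|\nabla^2\varphi(\Delta_0)[\Delta,\Delta']-\langle\Delta,\Delta'\rangle_W\big|=O(\delta)N(\Delta)N(\Delta'). \tag{7}$$

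*Part (i).* Let $\hat\Delta=\hat\beta_{\rm L}-\beta_*$, which we may assume is nonzero. By optimality, convexity and **E3**,
$$0\le\langle\Xi,\hat\Delta\rangle+\lambda\big(\|\hat\Delta_{\mathcal S}\|_1-\|\hat\Delta_{\mathcal S^c}\|_1\big)\le(1+\delta)\lambda\sqrt s\|\hat\Delta\|_F-\tfrac\varepsilon4\lambda\|\hat\Delta_{\mathcal S^c}\|_1. \tag{8}$$
Hence $\hat\Delta\in\mathcal C$ and $N(\hat\Delta)\le10\|\hat\Delta\|_W/\varepsilon$.

Let $t=\min(1,\delta/\|\hat\Delta W\|_F)$. The convex function $u\mapsto\varphi(u\hat\Delta)+\lambda\|\beta_*+u\hat\Delta\|_1$ is minimized at $u=1$, so its left derivative at $t$ is nonpositive. Therefore
$$\langle\nabla\varphi(t\hat\Delta),\hat\Delta\rangle\le\lambda\big(\|\hat\Delta_{\mathcal S}\|_1-\|\hat\Delta_{\mathcal S^c}\|_1\big).$$
Integrating (7) over $[0,t]$ and using (8),
$$t\{1-O(\delta/\varepsilon^2)\}\|\hat\Delta\|_W^2\le(1+\delta)\lambda\sqrt s\|\hat\Delta\|_F. \tag{9}$$
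By (5), $t\|\hat\Delta W\|_F\le\{(1+\varepsilon)K(\kappa)s\}^{1/2}\lambda$. The right side is less than $\delta$, so $t=1$. This proves (i).

*Part (ii).* Now let $\delta$ depend on $\kappa$ as well. Let $\mathcal J$ be the set of nonzero rows of $\beta_*$. By (6) and $p\ge(2sq)^C$, the entries of $\Xi$ in these rows are at most $\delta\lambda$ in absolute value, with probability at least $1-\varepsilon/2$.

Let $\Delta^\circ=\beta^\circ-\beta_*$ and $D=\hat\beta_{\rm L}-\beta^\circ$. The problem defining $\beta^\circ$ separates over rows, so $\Delta^\circ$ vanishes outside $\mathcal J$. Comparing $\beta^\circ$ with $\beta_*$ gives
$$\tfrac12\|\Delta^\circ\|_W^2\le\lambda\big(\|\Delta^\circ_{\mathcal S}\|_1-\|\Delta^\circ_{\mathcal S^c}\|_1\big).$$
Together with (9), this shows that $N(\hat\Delta)$, $N(\Delta^\circ)$ and $N(D)$ are $O(\lambda\sqrt s/\varepsilon)$.

The first order conditions are $-\nabla\varphi(\hat\Delta)\in\lambda\partial\|\hat\beta_{\rm L}\|_1$ and $-\Delta^\circ W\in\lambda\partial\|\beta^\circ\|_1$. Monotonicity of the subdifferential on the rows in $\mathcal J$, followed by (7), gives
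$$\lambda\|D_{\mathcal J^c}\|_1\le\langle-\nabla\varphi(\hat\Delta)+\Delta^\circ W,D\rangle=\langle\Xi,D\rangle-\|D\|_W^2+O(\delta\lambda^2s/\varepsilon^2).$$
Also $\langle\Xi,D\rangle\le\lambda\|D_{\mathcal J^c}\|_1+\delta\lambda\|D\|_1$. Hence $\|DW\|_F^2\le\sqrt\kappa\|D\|_W^2=O(\sqrt\kappa\,\delta\lambda^2s/\varepsilon^2)$, which proves (ii). ∎

### A.4 Proof of Theorem 5

Let $\tau=(1-\delta)\sqrt{2\log p}$. Write $X=(X_1,X_0)$, where $X_1=(x_1,\dots,x_s)$. For a matrix $U$, let $\|U\|_{\rm col}=\sum_l\|Ue_l\|$.

We need three lemmas, each under the hypotheses of the theorem. The first is a version of Gluskin's (1989) bound on the inradius of a Gaussian polytope. The third uses the sup-convolution of Lasry and Lions (1986).

**Lemma 10.** *With probability at least $1-1/n$, for every $z\in\mathbb R^n$, more than $n^4$ columns $x$ of $X_0$ satisfy $x^\top z\ge\tau\|z\|$.*

**Lemma 11.** *There is a resolution with $\max_i\|mP_i-I_q\|_\infty\le\delta$.*

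**Lemma 12.** *Let $f:\mathbb R^{q\times q}\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_{\rm col}$, with $f(OB)=f(B)$ for all $B$ and all orthogonal $O$. Let $M=3\kappa\sqrt q/\delta$. For any resolution, there are $A=A_\pi$, a matrix $B$, and a symmetric $H\succeq0$ such that*
$$(1-\delta)A^2\preceq B^\top B\preceq(1+\delta)A^2,\qquad{\rm tr}(H)\le(1+\delta)wq,$$
*and*
$$f(B+U)\le f(B)+\langle BH,U\rangle+\tfrac M2\|U\|_F^2\quad\text{for all }U. \tag{10}$$

Multiplying $L$ and $\rho$ by a common constant, we may assume that the right derivative of $\rho$ at $n^{-2}$ is $\tau$. Then
$$\rho(t)\ge\tau(|t|-n^{-2})\ \text{ for all }t,\qquad\partial\rho(t)\subset[-\tau,\tau]\ \text{ for }|t|\le n^{-2}. \tag{11}$$
We condition on an $X_0$ satisfying Lemma 10. We will construct $(\beta_*,\Sigma_*)$ from $X_0$ alone, with $\beta_*$ supported on the first $s$ rows.

Call a solution *close* if $\|\hat\beta-\beta_*\|_F\le1$. A solution that is not close satisfies both conclusions, because $\Sigma_*\preceq2I_q$ and $w^{-2}r_n\le J(\alpha)r_n\le1/2$. It remains to treat close solutions.

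**Step 1: Reduction to a Lipschitz loss.** Let $\hat\beta$ be close. There is $\hat Z\in\partial L(Y-X\hat\beta)$ with $X^\top\hat Z\in\partial\rho(\hat\beta)$. Outside the first $s$ rows, at most $n^4$ entries of $\hat\beta$ exceed $n^{-2}$ in absolute value. Lemma 10 and (11) therefore give $\|\hat Ze_l\|\le1$ for every $l$.

It follows that $(\hat\beta,0)$ satisfies the first order conditions for minimizing
$$L(Y-X\beta-U)+\rho(\beta)+\|U\|_{\rm col}$$
over $(\beta,U)$. Define
$$F(R)=\inf_{b,U}\big\{L(R-X_0b-U)+\rho(b)+\|U\|_{\rm col}\big\}.$$
This function depends only on $X_0$. It is either identically $-\infty$, or finite, convex and $1$-Lipschitz for $\|\cdot\|_{\rm col}$.

In the first case no close solution exists, and any parameter in $\Theta(\alpha,\varepsilon)$ with the stated support proves the theorem. In the second case, the first $s$ rows $\hat b_1,\dots,\hat b_s$ of any close solution minimize
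$$b\mapsto F(Y-X_1b)+\rho(b),\qquad b\in\mathbb R^{s\times q}. \tag{12}$$

**Step 2: Construction of the parameter.** Let $f(B')=n^{-1/2}{\rm E}\,F(GB')$, where the expectation is over an $n\times q$ standard normal matrix $G$. This function satisfies the hypotheses of Lemma 12. Apply that lemma with the resolution of Lemma 11 to obtain $A$, $B$ and $H$. Choose $k$ with $H_{k,k}\le(1+\delta)w$, and set
$$\theta=\frac{(1-\sqrt\delta)\,\tau}{(1+\delta)\,w\sqrt n}.$$
Since $w\le\sqrt\kappa$, we have $qn^{-2}\le\delta\theta$. Let each of the first $s$ rows of $\beta_*$ equal $\theta e_k^\top$.

We will compare $\hat\beta$ with a point that misses this signal. Among $b\in\mathbb R^q$ with $b_k=0$, let $b^\circ$ minimize
$$\tfrac{\sqrt n}2(\theta e_k-b)^\top H(\theta e_k-b)+(1-\delta)\rho(b),$$
and put $v=\theta e_k-b^\circ$. Comparison with $b=0$, together with (11), gives
$$v^\top Hv\le\theta^2H_{k,k},\qquad\rho(b^\circ)\le\tau\theta,\qquad\|b^\circ\|_1\le2\theta. \tag{13}$$
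Because $H\succeq0$, we have $|(Hv)_k|\le(H_{k,k}\,v^\top Hv)^{1/2}\le\theta H_{k,k}$. With the first order conditions for $b^\circ$, this yields
$$\sqrt n|(Hv)_k|\le(1-\sqrt\delta)\tau,\qquad\sqrt n(Hv)_l\in(1-\delta)\partial\rho(b_l^\circ)\quad(l\ne k). \tag{14}$$

Let $y=B^{-\top}v$. Since $\|A^{-2}-\omega I_q\|_\infty\le\delta\omega$ and $\|v\|_1\le3\theta$,
$$\|y\|^2\le2v^\top A^{-2}v\le36\,\omega\theta^2\le36\sqrt\kappa\,\tau^2/n. \tag{15}$$
In particular, $s\|y\|^2\le\delta$. Define
$$\Sigma_*=B^\top B-s\,vv^\top=B^\top(I_q-s\,yy^\top)B.$$
Then $(1-2\delta)A^2\preceq\Sigma_*\preceq(1+\delta)A^2$, so $(\beta_*,\Sigma_*)\in\Theta(\alpha,\varepsilon)$.

**Step 3: The score at the comparison point.** When every row of $b$ in (12) equals $b^\circ$, the residual is
$$R^\circ=E+\sum_{j\le s}x_jv^\top.$$
Its rows have covariance exactly $B^\top B$, so $G=R^\circ B^{-1}$ is standard normal. Normal conditioning gives $x_j=Gy+g_j$, where $g_j\sim{\rm N}_n\{0,(1-\|y\|^2)I_n\}$ is independent of $G$.

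Let $Z$ be the subgradient of $F$ at $R^\circ=GB$ of least norm. Its columns $z_l$ are functions of $G$ and have norm at most one. We claim that, with probability at least $1-2/n$,
$$\max_{j\le s}\|Z^\top x_j-\sqrt n\,Hv\|_\infty\le\delta\tau/2. \tag{16}$$

First, $\max_{j,l}|g_j^\top z_l|\le\delta\tau/4$ except with probability $2sq\,e^{-\delta^2\tau^2/32}\le1/n$.

Next, let $\eta=9(q\log n/n)^{1/2}$, $t=2(\eta/M)^{1/2}\le1$, and $U_l=t\,ye_l^\top/\|y\|$. If $\|B'\|\le3$, the map $G\mapsto n^{-1/2}F(GB')$ is $3\sqrt{q/n}$-Lipschitz in Frobenius norm. By **F1**, with probability at least $1-1/n$,
$$|n^{-1/2}F(GB')-f(B')|\le\eta$$
for $B'=B$ and for all $B'=B\pm U_l$. The subgradient inequality and (10) then give
$$\pm n^{-1/2}\langle Z,GU_l\rangle\le\pm\langle BH,U_l\rangle+Mt^2/2+2\eta.$$
Since $y^\top B=v^\top$, this and (15) imply
$$|z_l^\top Gy-\sqrt n(Hv)_l|\le2\sqrt n\|y\|\sqrt{M\eta}\le12\,\tau(\sqrt\kappa M\eta)^{1/2}\le\delta\tau/4.$$
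The last step uses $n\ge C\kappa^3q^2\log n$. This proves (16).

**Step 4: The signal is missed.** Assume (16). The rows $\hat b_j$ minimize (12) and $F$ is convex, so
$$\sum_{j\le s}\Big\{\rho(\hat b_j)-\rho(b^\circ)-\langle Z^\top x_j,\hat b_j-b^\circ\rangle\Big\}\le0.$$
By (14) and (16), the $j$th summand is at least
$$\rho(\hat b_{j,k})-(1-\sqrt\delta)\tau|\hat b_{j,k}|+\delta\sum_{l\ne k}\rho(\hat b_{j,l})-\delta\rho(b^\circ)-\frac{\delta\tau}2\big(\|\hat b_j\|_1+\|b^\circ\|_1\big).$$
By (11), (13) and $qn^{-2}\le\delta\theta$, this is at least
$$\tau\Big\{\frac{\sqrt\delta}2|\hat b_{j,k}|+\frac\delta2\sum_{l\ne k}|\hat b_{j,l}|-3\delta\theta\Big\}.$$
Hence the average error $u=\theta e_k-s^{-1}\sum_j\hat b_j$ satisfies
$$u_k\ge(1-6\sqrt\delta)\theta,\qquad\sum_{l\ne k}|u_l|\le6\theta.$$

Jensen's inequality gives $\|\hat\beta-\beta_*\|_F^2\ge su_k^2$. Jensen's inequality, the Cauchy–Schwarz inequality and $\|A^{-2}-\omega I_q\|_\infty\le\delta\omega$ give
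$$\ell(\hat\beta)\ge s\,u^\top\Omega_*u\ge\frac{s\,(e_k^\top A^{-2}u)^2}{(1+\delta)[A^{-2}]_{k,k}}\ge\{1-O(\sqrt\delta)\}\,s\,\omega\theta^2.$$
Since $s\theta^2=\{1-O(\sqrt\delta)\}w^{-2}r_n$, both conclusions hold.

Finally, (16) fails with probability at most $2/n$ given $X_0$. By Markov's inequality, its failure probability given all of $X$ exceeds $\varepsilon$ with probability at most $2/(\varepsilon n)$. ∎

### A.5 Proof of Proposition 6 and Corollary 7

**Proof of Proposition 6.** Split the subjects into a first block of size $\lceil\delta n\rceil$ and a second block $(X',Y',E')$ of size $n'$. Assume that both blocks satisfy **C1**. Fit (2) on the first block and let $\hat\Omega$ be the inverse of its residual covariance. The proof of Theorem 3(i) shows that Lemma 9 applies at the solution. Hence, with probability at least $1-\delta$,
$$(1+\delta)^{-1}\Omega_*\preceq\hat\Omega\preceq(1+\delta)\Omega_*.$$
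Condition on such an $\hat\Omega$.

*Part (i).* We use penalized model selection, as in Birgé and Massart (2001). With $\mu=(2+\varepsilon)\log p$, let $\tilde\beta$ minimize
$$\|(Y'-X'\beta)\hat\Omega^{1/2}\|_F^2+\mu\|\beta\|_0\qquad\text{subject to }\|\beta\|_0\le s.$$
Write $\tilde\beta-\beta_*=\Delta_1+\Delta_0$, where $\Delta_1$ is supported on the nonzero rows of $\beta_*$ and $\Delta_0$ on the others. Put
$$D_i=X'\Delta_i\hat\Omega^{1/2},\qquad N_i=\|D_i\|_F,\qquad h=\|\Delta_0\|_0,\qquad\tilde E=E'\hat\Omega^{1/2}.$$

By **F1**, the projection of $\tilde E$ onto a fixed $d$-dimensional subspace has norm at most $(1+\delta)(\sqrt d+\sqrt{2t})$ with probability at least $1-e^{-t}$. The matrix $D_1$ lies in one of at most $(sq)^{2s}$ subspaces of dimension at most $2s$. The matrix $D_0$ lies in one of at most $(pq)^h$ subspaces of dimension at most $h$. Since $p\ge n^C$, a union bound gives, with probability at least $1-2/n$,
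$$\langle\tilde E,D_1\rangle\le\delta\sqrt{\mu s}\,N_1,\qquad\langle\tilde E,D_0\rangle\le(1-\delta)\sqrt{\mu h}\,N_0.$$
The second bound implies $N_0^2-2\langle\tilde E,D_0\rangle+\mu h\ge\delta N_0^2$.

By **C1**, $X'/\sqrt{n'}$ preserves squared norms of $2s$-sparse vectors up to a factor $1\pm\delta^2/2$. The row supports of $\Delta_0$ and $\Delta_1$ are disjoint, so $|\langle D_0,D_1\rangle|\le\delta^2N_0N_1$.

Comparing $\tilde\beta$ with $\tilde\beta-\Delta_0$ now gives $N_0\le2\delta N_1$. Comparing it with $\beta_*$ gives
$$(1-4\delta^3)N_1^2-2\delta\sqrt{\mu s}\,N_1\le\mu s.$$
Thus $\ell(\tilde\beta)\le\{1+O(\delta)\}\mu s/n\le(1+\varepsilon)r_n$.

*Part (ii).* Let $\delta$ depend on $\alpha$ as well. Minimize
$$(2n')^{-1}\|(Y'-X'\beta)\hat\Omega^{1/2}\|_F^2+\lambda'\|\beta\|_1,$$
where $\lambda'=(1+\varepsilon/8)\{2\hat\omega\log(pq)/n'\}^{1/2}$ and $\hat\omega=\max_k\hat\Omega_{k,k}$.

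The proof of Theorem 3(ii) uses the loss only through the bounds on $\Xi$ and through (7). Here $\Xi=X'^\top E'\hat\Omega/n'$ has centered normal entries with variance at most $\{1+O(\delta)\}\hat\omega/n'$, so the same bounds hold with $\lambda'$ in place of $\lambda$. The Hessian is constant, and **C1** gives (7) with $\hat\Omega$ in place of $W$, as in (17) below.

The solution is therefore within an arbitrarily small multiple of $\lambda'\sqrt s$ of the matrix obtained by soft thresholding column $k$ of $\beta_*$ at $\lambda'/\hat\Omega_{k,k}$. As $\gamma,\delta\to0$, both $\hat\Omega$ and $\Omega_*$ approach $\omega I_q$ uniformly in each entry. Hence $\ell\le(1+\varepsilon)r_n$. ∎

**Proof of Corollary 7.** In setting (b), part (i) is Theorem 5.

For setting (a), take a small $\gamma>0$ and let
$$a=\{\kappa(1-\gamma)/(1+\gamma)\}^{1/2}>1,\qquad m=\lceil(a+1)/\gamma\rceil.$$
Let $\lfloor m/(a+1)\rfloor$ entries of $\alpha$ equal $\{(1-\gamma)\kappa\}^{-1/2}$, and let the rest equal $(1+\gamma)^{-1/2}$. Then $\Theta(\alpha,\gamma)\subset\Theta(\kappa)$. The fraction $\nu$ of small entries satisfies $1-\gamma\le(a+1)\nu\le1$. Therefore
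$$J(\alpha)=\frac{1+(a^2-1)\nu}{\{1+(a-1)\nu\}^2}\ge(1-\gamma)\frac{(a+1)^2}{4a}\ge\{1-O(\gamma)\}K(\kappa).$$
Under **A2**, Theorem 5 applies with $\gamma$ in place of $\varepsilon$.

Part (ii) follows from Theorem 3(i) in setting (a), since $\log(pq)\sim\log p$. In setting (b), operator monotonicity of the square root shows that $\|W-wI_q\|_\infty$ and $\|\Omega_*-\omega I_q\|_\infty$ tend to zero with $\gamma$. Theorem 3(ii) and (4) then apply.

The upper bound in (iii) is Proposition 6(i). For the lower bound, fix an admissible $\Sigma_*$ and let $\beta_*=be_1^\top$. Put $\sigma^2=1/[\Omega_*]_{1,1}$. The statistic $\sigma^2Y\Omega_*e_1$ is sufficient for $b$ and follows a univariate regression with error variance $\sigma^2$. Moreover,
$$\ell(\hat\beta)\ge\sigma^{-2}\|\sigma^2\hat\beta\,\Omega_*e_1-b\|^2.$$
Su and Candès (2016, Theorem 1.3) prove that under **A1**, if $s/p\to0$ and $s\log p/n\to0$, then for every $\varepsilon'>0$,
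$$\inf_{\hat b}\sup_{\|b\|_0\le s}P\big\{\|\hat b-b\|^2>(1-\varepsilon')\,2\sigma^2s\log(p/s)/n\big\}\to1.$$
Since $\log(p/s)\sim\log p$, the claim follows. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** Relabel so that $\pi$ is the identity, and let $t_i={\rm tr}(P_iT)$. The transposition of $i$ and $j$ gives $(\alpha_i-\alpha_j)(t_i-t_j)\ge0$. Hence $(\alpha_i^{-1}-\alpha_j^{-1})(t_i-t_j)\le0$. Summing over $i$ and $j$ gives $\sum_it_i/\alpha_i\le w\sum_it_i$. ∎

**Proof of Lemma 8.** Smoothness follows from $\|R\|_*={\rm tr}\{(R^\top R)^{1/2}\}$. Express $D$ in the singular bases of $R$, with the left basis completed, and let $\sigma_j$ be the singular values. By Dubois et al. (2019, Proposition 66), the second derivative is
$$\sum_{i<j\le q}\frac{(D_{i,j}-D_{j,i})^2}{\sigma_i+\sigma_j}+\sum_{i>q}\sum_{j\le q}\frac{D_{i,j}^2}{\sigma_j}.$$
Each term of the first sum lies between $0$ and $D_{i,j}^2/\sigma_j+D_{j,i}^2/\sigma_i$. ∎

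**Proof of Lemma 9.** Let $Q$ be $\Delta W^{1/2}$ or $\Delta W$. The Euclidean norms of its rows sum to at most $\sqrt\kappa\|\Delta\|_1$. Apply **C1** and **E2** to each column and use Minkowski's inequality. Since $n\ge C(q+\kappa s\log p)$,
$$\Big|\frac{\|XQ\|_F}{\sqrt n}-\|Q\|_F\Big|\le\frac{\varepsilon\delta\|\Delta\|_1}{\sqrt s},\qquad\frac{\|G^\top XQ\|_F}n\le\delta\|Q\|_F+\frac{\varepsilon\delta\|\Delta\|_1}{\sqrt s}. \tag{17}$$

In particular, $\|X\Delta_0W\|_F\le2\delta\sqrt n$. So $RW=G-X\Delta_0W$ has singular values in $\sqrt n[1-3\delta,1+3\delta]$, which is the first claim. By operator monotonicity, $(R^\top R/n)^{-1/2}$ lies between $(1+3\delta)^{-1}W$ and $(1-3\delta)^{-1}W$.

Now take $Q=\Delta W^{1/2}$, and let $\Pi$ project onto the column space of $R$. By (17),
$$\|\Pi XQ\|_F\le\frac{\|(RW)^\top XQ\|_F}{(1-3\delta)\sqrt n}=O(\delta\sqrt n)\,N(\Delta).$$
Lemma 8 and (17) give (7) for $\Delta'=\Delta$. Polarization gives the general case. ∎

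**Proof of Lemma 10.** Fix a unit vector $z$. Consider the event that a column $x$ satisfies
$$\tau+1\le x^\top z\le\tau+2\qquad\text{and}\qquad\|x-(x^\top z)z\|\le2\sqrt n.$$
It has probability at least $e^{-(\tau+2)^2/2}/4\ge p^{\delta-1}$, and it implies $\|x\|\le3\sqrt n$.

The number of such columns is binomial with mean at least $p^\delta/2\ge n^5/2$. It exceeds $n^4$ except with probability $e^{-n^5/16}$. Take a union bound over a $(3\sqrt n)^{-1}$-net of the unit sphere, which has at most $(1+6\sqrt n)^n$ points. Moving $z$ within the radius of the net changes $x^\top z$ by at most one. ∎

**Proof of Lemma 11.** Divide the columns of a uniformly random orthogonal matrix into $m$ groups whose sizes differ by at most one. Let $P_i$ project onto the span of the $i$th group. By **F4** and $q\ge Cm\log(2q)$, with positive probability $|m\|P_iu\|^2-1|\le\delta$ for every $i$ and every $u$ of the form $e_k$ or $(e_k\pm e_l)/\sqrt2$. Polarization gives the claim. ∎

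**Proof of Lemma 12.** Since $f$ is Lipschitz, the function
$$(\pi,U)\mapsto f(A_\pi+U)-\tfrac M2\|U\|_F^2$$
has a maximizer $(\pi,U_*)$. Put $A=A_\pi$, $B=A+U_*$ and $T=MU_*$. Maximality in $U$ gives
$$f(B+U)\le f(B)+\langle T,U\rangle+\tfrac M2\|U\|_F^2\quad\text{for all }U.$$
A convex function with this property is differentiable at $B$, with gradient $T$. By the Lipschitz condition, the columns of $T$ have norm at most one.

Hence $B=(I_q+TA^{-1}/M)A$ with $\|TA^{-1}/M\|\le\delta/3$. This gives the bounds on $B^\top B$, and also $\|B^{-1}\|\le2\sqrt\kappa$. Set $H=B^{-1}T$, so that (10) holds.

For every orthogonal $O$, convexity and $f(OB)=f(B)$ give $\langle TB^\top,O\rangle\le{\rm tr}(TB^\top)$. Thus $\|TB^\top\|_*={\rm tr}(TB^\top)$, which means that $TB^\top$ is symmetric and positive semidefinite. So is $H=B^{-1}(TB^\top)B^{-\top}$.

Maximality in $\pi$ gives $f(B+A_{\pi'}-A)\le f(B)$, and therefore $\langle T,A_{\pi'}-A\rangle\le0$, for every $\pi'$. By Lemma 1,
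$${\rm tr}(A^{-1}T)\le w\,{\rm tr}(T)\le wq.$$
Finally, since $w\ge1$,
$$|{\rm tr}(H)-{\rm tr}(A^{-1}T)|=M^{-1}|{\rm tr}(B^{-1}TA^{-1}T)|\le2\kappa q/M\le\delta wq.\qquad∎$$
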